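# PARTIAL LINEARIZATION WITHOUT LINESEARCH FOR NETWORK EQUILIBRIUM PROBLEMS WITH CONTINUOUS MONOTONE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theorem of Konnov, Laitinen and Pinyagina for partial linearization without linesearch requires a potential. We give a variant of their method, with a modified demand step and a stepsize test based on the gap function, that converges for all continuous monotone costs when the demands are bounded. The proof also shows that the conditional gradient method with vanishing nonsummable steps solves every continuous monotone variational inequality on a polytope. Earlier results assumed differentiability or Lipschitz continuity. For Hölder continuous monotone data we obtain a polynomial rate, whose exponent depends on the dimension. Suppose also that the equilibrium is strictly complementary and that, near it, the data are Lipschitz and strongly monotone along the optimal face. Then one version of the method has best iterates that converge geometrically, still without a potential.

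## KEYWORDS

Network Equilibrium Problem, Monotone Variational Inequality, Partial Linearization Method, Adaptive Stepsize Choice

## 1. INTRODUCTION

Partial linearization suits network equilibrium problems because a direction is found by computing shortest paths. Konnov, Laitinen and Pinyagina (KLP below) removed the linesearch from this method by means of the majorant rule of (Konnov 2018). For continuous separable data, they proved that some limit point is an equilibrium, and that all limit points are equilibria if the potential is convex. Both their stepsize test and their proof use the potential. It is generally absent when flows on different arcs interact (Dafermos 1982).

Without a potential, the conditional gradient iteration is the generalized fictitious play of (Hammond 1984). Its convergence for monotone $C^1$ mappings on compact convex sets was proved in (Hough 2026); see also (Hadikhanloo et al 2022). For monotone Lipschitz mappings, Harks obtained the gap bound $O((\log\log k/\log k)^{1/3})$, as reported in (Harks et al 2026). These results allow non-polyhedral sets, but need more regularity than KLP assume. On polytopes, the distance to the solution is $O(1/k)$ if the Jacobian is coercive along the optimal face (Harks 2026a; see also Harks 2026b). Linear rates are known for potential problems when away steps are added (Guélat et al 1986).

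In this paper we remove the potential and assume only continuity and monotonicity (Theorems 1 and 2). For monotone Lipschitz data on a polytope of dimension $d$, we obtain the gap bound $O(k^{-1/(d+1)})$. At a regular equilibrium, the best iterates can be made to converge geometrically without away steps (Theorem 3). The main tool adapts the induction used for matrix games in (Robinson 1951; Shapiro 1958) to nonlinear mappings. For elastic demands we also modify the demand step of KLP. Their original step is treated in Proposition 1 and Example 1.

## 2. PARTIAL LINEARIZATION METHOD

Let $Z\subset\mathbb R^N$ be a polytope of dimension $d\ge1$ and diameter $D$, and let $F:Z\to\mathbb R^N$ be continuous. The variational inequality (VI) asks for $z^*\in Z$ such that
$$\langle F(z^*),z-z^*\rangle\ge0\quad\forall z\in Z.\tag1$$
The gap function $\Delta(z)=\max_{v\in Z}\langle F(z),z-v\rangle$ is continuous and nonnegative, and it vanishes exactly at the solutions. The mapping $F$ is *monotone* if $\langle F(z)-F(z'),z-z'\rangle\ge0$ on $Z$. It is *potential* if it is the gradient of a $C^1$ function $\psi$.

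Suppose that $F=F_0+J'$ with a simple convex function $J$. The usual partial linearization step minimizes $\langle F_0(z^k),v\rangle+J(v)$ over $Z$ and moves towards the minimizer. Following the contraction idea of (Nesterov 2018; Doikov et al 2021), one can instead fix the stepsize $\lambda_k$ and minimize over $(1-\lambda_k)z^k+\lambda_kZ$. The resulting step has the form
$$v^k\in\operatorname*{Argmin}_{v\in Z}\langle q^k,v\rangle,\qquad z^{k+1}=z^k+\lambda_k(v^k-z^k),\qquad\lambda_k\in(0,1),\tag2$$
with $q^k=F_0(z^k)+J'(z^{k+1})$.

We study (2) for arbitrary vectors $q^k$ such that
$$\|q^k-F(z^k)\|\le\omega(\lambda_k),\qquad\|F(z)-F(z')\|\le\omega(t)\ \text{ if }\|z-z'\|\le Dt,\tag3$$
where $\omega$ is nondecreasing and $\omega(t)\to0$ as $t\to0$. The choice $q^k=F(z^k)$ gives the conditional gradient method, which satisfies (3) by uniform continuity.

Put $t_k=\sum_{i<k}\lambda_i$ and $\pi_{ab}=\prod_{a\le k<b}(1-\lambda_k)$. We call $t_b-t_a$ the *length* of the segment of indices $[a,b)$. Then
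$$\|z^b-z^a\|\le D(t_b-t_a),\qquad1-(t_b-t_a)\le\pi_{ab}\le\exp(t_a-t_b).$$
The letter $C$ denotes constants independent of the iteration number.

## 3. NETWORK EQUILIBRIUM PROBLEMS

Consider a network with a set $A$ of arcs and a set $W$ of origin-destination (O/D) pairs. Each pair $w$ has a finite set $P_w$ of paths and demand bounds $0\le\hat\gamma_w\le\check\gamma_w<\infty$. Equal bounds give a fixed demand. The path flows $x$ and the demands $y$ range over
$$U=\Big\{u=(x,y)\ \Big|\ x\ge0,\ \sum_{p\in P_w}x_p=y_w\in[\hat\gamma_w,\check\gamma_w],\ w\in W\Big\}.$$
The flow on an arc is the sum of the flows on the paths containing it. We write $f$ for the vector of arc flows. The linear map $u\mapsto z=(f,y)$ takes $U$ onto a polytope $Z$ of dimension $d\le|A|+|W|$. We exclude the trivial case $d=0$.

The arc costs $c(f)$ are continuous on the set of feasible arc flows. The disutilities $h(y)$ are continuous on the box of feasible demands. Each component may depend on the whole argument. Let $g_p(x)$ be the sum of the arc costs along $p$, and put $\nu_w=\min_{p\in P_w}g_p(x)$.

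A point $u$ is an *equilibrium* if its image $z$ solves (1) with
$$F(z)=(c(f),-h(y)).$$
This is VI (3) of KLP. They assume that $c_a$ depends only on $f_a$ and $h_w$ only on $y_w$. In that case $F$ is potential, and it is monotone exactly when $\psi$ is convex on $Z$.

The shortest path costs give the gap directly:
$$\Delta(z)=\langle c(f),f\rangle-\langle h(y),y\rangle-\sum_{w\in W}\ \min_{t\in\{\hat\gamma_w,\check\gamma_w\}}(\nu_w-h_w(y))\,t.$$

## 4. PARTIAL LINEARIZATION METHOD WITHOUT LINESEARCH

We first describe the direction at a point $u$ for a given stepsize $\lambda$.

**Algorithm B**

For each $w\in W$, find a shortest path and its cost $\nu_w$. Put $\tilde h_w(t)=h_w(y+\lambda(t-y_w)e_w)$, where $e_w$ is the coordinate vector. Apply the first case that holds.

1) If $\tilde h_w(\hat\gamma_w)\le\nu_w$, take $\bar y_w=\hat\gamma_w$.
2) If $\tilde h_w(\check\gamma_w)\ge\nu_w$, take $\bar y_w=\check\gamma_w$.
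3) Otherwise take $\bar y_w\in(\hat\gamma_w,\check\gamma_w)$ with $\tilde h_w(\bar y_w)=\nu_w$, which exists by continuity.

Load $\bar y_w$ on the chosen path, and denote the resulting point by $\bar u$.

Algorithm A of KLP has $h_w(t)$ in place of $\tilde h_w(t)$. The two algorithms coincide for fixed demands.

In each of the three cases, $\bar y_w$ minimizes $(\nu_w-\tilde h_w(\bar y_w))t$ over $t\in[\hat\gamma_w,\check\gamma_w]$. Hence the image $v$ of $\bar u$ minimizes $\langle q,\cdot\rangle$ over $Z$, where $q=(c(f),-(\tilde h_w(\bar y_w))_{w\in W})$. So steps towards $\bar u$ satisfy (2) and (3). If $c$ and $h$ are Hölder continuous with exponent $\alpha\in(0,1]$, we can take $\omega(t)=Ht^\alpha$ for some $H$.

As in KLP, the stepsizes are controlled by a majorant sequence. Descent is now tested after a cycle of iterations.

**Partial linearization method without a potential (PLWP)**

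*Step 0.* Choose $u^0\in U$, $\theta\in[1/2,1)$ and caps $S_l\in[1,\infty]$, $l=0,1,\dots$ Put $\tau_l=\theta^l/2$. Set $k=0$, $l=0$, $s=1$.

*Step 1 (cycle).* Set $n=\lceil s/\tau_l\rceil$. Make $n$ iterations with stepsize $\tau_l$, followed by $n$ iterations with stepsizes $\tau_l(1-\sqrt{\tau_l})^m$, $m=1,\dots,n$. In each iteration, stop if $\Delta(z^k)=0$. Otherwise find $\bar u^k$ by Algorithm B, and set $u^{k+1}=u^k+\lambda_k(\bar u^k-u^k)$ and $k=k+1$.

*Step 2.* If
$$\Delta(z^k)\le\Delta(z^0)\,\tau_l\exp(-s)\tag4$$
and $2s\le S_l$, double $s$. Otherwise set $l=l+1$ and $s=1$. Go to Step 1.

Each iteration needs one evaluation of $c$ and one shortest path computation per pair. No constant of the problem is used. Constant steps were applied to traffic models in (Bar-Gera et al 2006), and geometrically decreasing steps are classical for subgradient methods (Goffin 1977).

From now on we assume that the method does not stop. The cycles with a given $l$ form *level* $l$, and $l(k)$ denotes the level of iteration $k$. Every cycle has length at least $s\ge1$, so $t_k\to\infty$. The cycles of level $l$ with parameters up to $s$ contain at most $8s/\tau_l$ iterations. We put $\Delta_k^*=\min_{i\le k}\Delta(z^i)$ and call a point attaining this minimum a *best iterate*.

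The next two lemmas concern the general process (2). Define the *error* of a segment by
$$E(a,b)=\max_{a\le k<b}\langle F(z^b),v^k\rangle-\min_{v\in Z}\langle F(z^b),v\rangle .$$

**Lemma 1** *Let $a<b$ and $\langle F(z^b)-F(z^a),z^b-z^a\rangle\ge\mu\|z^b-z^a\|^2$, where $\mu\ge0$. Put $\pi=\pi_{ab}$ and $\bar v=(z^b-\pi z^a)/(1-\pi)$. Then $\bar v\in Z$ and*
$$\Delta(z^b)\le\pi\langle F(z^a),z^a-\bar v\rangle-\mu\pi(1-\pi)\|z^a-\bar v\|^2+E(a,b).\tag5$$
*In particular, $\Delta(z^b)\le\pi\Delta(z^a)+E(a,b)$.*

**Proof.** The point $\bar v$ is a convex combination of $v^a,\dots,v^{b-1}$. Therefore
$$\Delta(z^b)\le\langle F(z^b),z^b-\bar v\rangle+E(a,b)=\pi\langle F(z^b),z^a-\bar v\rangle+E(a,b).$$
Since $z^b-z^a=(1-\pi)(\bar v-z^a)$, the hypothesis gives
$$\langle F(z^b),z^a-\bar v\rangle\le\langle F(z^a),z^a-\bar v\rangle-\mu(1-\pi)\|z^a-\bar v\|^2 .$$
These two inequalities yield (5). ∎

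Errors add up when Lemma 1 is applied to consecutive segments. For a non-Lipschitz mapping, the sum over a fine uniform partition need not be small. We therefore adapt the partition to the vertices used by the process.

**Lemma 2** *There is a number $K$, depending only on $Z$, with the following property. Let $0<T_0\le\dots\le T_{d+1}$ and $\omega_0,\dots,\omega_d\ge0$. Let $[i,j)$ have length at most $T_{d+1}$ and stepsizes at most $T_0$. Suppose that, for $m=0,\dots,d$,*
$$\|F(z^b)-q^k\|\le\omega_m\quad\text{whenever } i\le k<b\le j\text{ and }t_b-t_k\le T_m.$$
*Then $[i,j)$ has a partition into consecutive segments whose total error is at most*
$$K\,T_{d+1}\sum_{m=0}^d\frac{\omega_m}{T_{m+1}}.$$

**Proof.** The polytope has finitely many vertices. Hence there is $\chi\ge1$ such that any vertex in the affine hull of a set of vertices is an affine combination of that set, with coefficients whose absolute values sum to at most $\chi$.

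Let $Z_k$ be the face of $Z$ on which $\langle q^k,\cdot\rangle$ is minimal. The *rank* of a segment $[a,b)$ is the dimension of the affine hull of $Z_a\cup\dots\cup Z_{b-1}$. Define
$$\varepsilon_{-1}=0,\qquad\varepsilon_m=\chi D\omega_m+3(T_{m+1}/T_m)\,\varepsilon_{m-1}.$$
We show by induction on $m$ that every nonempty segment $[a,b)\subseteq[i,j)$ of rank at most $m$ and length at most $T_{m+1}$ has a partition of total error at most $\varepsilon_m$. For $m=-1$ there are no such segments.

Let $m\ge0$. Cut $[a,b)$ from left to right into maximal blocks of length at most $T_m$. Two adjacent blocks have total length greater than $T_m$. So the number of blocks is at most $2T_{m+1}/T_m+1\le3T_{m+1}/T_m$. A block of smaller rank than $[a,b)$ has a partition of error at most $\varepsilon_{m-1}$, by induction. If all blocks are of this kind, the claim follows.

Otherwise let $[a',b')$ be the last block with the same rank as $[a,b)$. These two segments have the same affine hull of faces. Let $v'$ minimize $\langle F(z^{b'}),\cdot\rangle$ over $Z$, and consider the affine function
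$$\phi(v)=\langle F(z^{b'}),v-v'\rangle,$$
which is nonnegative on $Z$. For $a'\le k<b'$ and $v\in Z_k$ we have
$$\phi(v)\le\langle F(z^{b'})-q^k,v-v'\rangle\le D\omega_m .$$
By the choice of $\chi$, it follows that $\phi\le\chi D\omega_m$ at the vertices of all faces $Z_k$ with $a\le k<b'$. Thus $E(a,b')\le\chi D\omega_m$. Take $[a,b')$ as a single piece, and partition the later blocks by induction. The total error is at most $\varepsilon_m$, which proves the claim.

Finally, $\varepsilon_d/T_{d+1}=\chi D\sum_m3^{d-m}\omega_m/T_{m+1}$. So $K=3^d\chi D$ suffices. ∎

We record a special case. Let $[i,j)$ have length at most $T$ and stepsizes at most $\delta\le T$, and let $\|F(z^b)-q^k\|\le L(t_b-t_k+\delta)$ on it. The choice $T_m=T(\delta/T)^{1-m/(d+1)}$ and $\omega_m=2LT_m$ gives a partition of total error at most
$$2(d+1)KL\,T\,(\delta/T)^{1/(d+1)}.\tag6$$

For $\alpha\in(0,1]$ put
$$\kappa=\big(\alpha^{-1}+\alpha^{-2}+\dots+\alpha^{-(d+1)}\big)^{-1}.$$
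In the Lipschitz case, $\kappa=1/(d+1)$.

**Theorem 1** *Let $F$ be continuous and monotone on a polytope $Z$, and let (2) and (3) hold.*

*(i) There is a function $\eta$, depending only on $Z$ and $\omega$, such that $\eta(\delta)\to0$ as $\delta\to0$ and*
$$\Delta(z^j)\le\pi_{ij}\Delta(z^i)+3\eta(\delta)\tag7$$
*whenever the stepsizes on $[i,j)$ are at most $\delta\le1/2$. If $\lambda_k\to0$ and $\sum\lambda_k=\infty$, then $\Delta(z^k)\to0$, and all limit points of $\{z^k\}$ solve VI (1).*

*(ii) If $\omega(t)=Ht^\alpha$, then $\eta(\delta)\le C\delta^\kappa$. In this case the stepsizes $\lambda_k=1/(k+2)$ give $\Delta(z^k)=O(k^{-\kappa})$.*

**Proof.** (i) Let $\eta(\delta)$ be the infimum of $2K\sum_{m=0}^d\omega(T_m)/T_{m+1}$ over all chains $\delta=T_0\le\dots\le T_{d+1}=1$. Given $\varepsilon>0$, we can choose $T_d,T_{d-1},\dots,T_0$ successively so that $\omega(T_m)\le\varepsilon T_{m+1}$. Then $\eta(\delta)\le2(d+1)K\varepsilon$ for all $\delta\le T_0$. Hence $\eta(\delta)\to0$.

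By (3), Lemma 2 applies with $\omega_m=2\omega(T_m)$ to every segment $[a,b)\subseteq[i,j)$ of length at most 1. Using Lemma 1 on the pieces of its partition, we obtain
$$\Delta(z^b)\le\pi_{ab}\Delta(z^a)+\eta(\delta).$$
Now cut $[i,j)$ from right to left into maximal blocks of length at most 1. All blocks except possibly the earliest have length greater than $1/2$. Since $\sum_{n\ge0}\exp(-n/2)<3$, this gives (7).

If $\lambda_k\to0$ and $t_k\to\infty$, then (7) yields $\limsup\Delta(z^k)\le3\eta(\delta)$ for every $\delta\in(0,1/2]$. Thus $\Delta(z^k)\to0$.

(ii) Take $\varepsilon=\delta^\kappa$ and $T_m=(\varepsilon T_{m+1})^{1/\alpha}$. Then $T_0=\delta$, so $\eta(\delta)\le2(d+1)KH\delta^\kappa$.

For $\lambda_k=1/(k+2)$ we have $\pi_{ij}=(i+1)/(j+1)$. By (7), the numbers $a_n=\Delta(z^{n-1})$ satisfy $a_n\le a_{\lfloor n/2\rfloor}/2+Cn^{-\kappa}$ for $n\ge2$. Here $\lfloor n/2\rfloor\ge n/3$, and $3^\kappa<2$ because $\kappa\le1/2$. Induction gives $a_n=O(n^{-\kappa})$. ∎

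For harmonic steps, no positive exponent works in all dimensions, even for matrix games (Abernethy et al 2026).

We now return to the network problem.

**Theorem 2** *Let $c$ and $h$ be continuous, and let $\{u^k\}$ be generated by PLWP.*

*(i) If $F$ is potential or monotone, then $\Delta_k^*\to0$. All limit points of the best iterates are equilibria.*

*(ii) Let every cap $S_l$ be finite. If $F$ is potential, then $\{u^k\}$ has a limit point which is an equilibrium. If $F$ is monotone, then all limit points of $\{u^k\}$ are equilibria.*

*(iii) Let $F$ be monotone, and let $c$ and $h$ be Hölder continuous with exponent $\alpha$. Then $\Delta_k^*=O(k^{-\kappa})$. If the caps are bounded, then $\Delta(z^k)=O(k^{-\kappa})$. If $F$ is also potential, then $\Delta_k^*=O(k^{-\alpha})$ for any caps.*

Part (ii) gives both conclusions of the theorem of KLP, since for convex $\psi$ the equilibria are its minimizers. The second conclusion no longer needs a potential.

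**Proof.** We begin with a bound that holds for any data. Let $\bar s$ be the largest parameter of a cycle that has passed test (4) by iteration $k$, with $\bar s=0$ if there is none. Then $\Delta_k^*\le\Delta(z^0)\exp(-\bar s)$. Every cycle started so far has $s\le1+2\bar s$, so
$$k\le\sum_{j\le l(k)}\frac{8(1+2\bar s)}{\tau_j}\le\frac{8(1+2\bar s)}{(1-\theta)\tau_{l(k)}} .$$
Consequently,
$$\Delta_k^*\le2\Delta(z^0)\exp\big(-(1-\theta)\tau_{l(k)}k/16\big).\tag8$$

*Case 1: $l(k)$ is bounded.* Then (i) follows from (8). This case cannot occur when all caps are finite.

*Case 2: $l(k)\to\infty$.* Then $\lambda_k\to0$. If $F$ is monotone, Theorem 1 gives $\Delta(z^k)\to0$. If $F=\psi'$, then (2) and (3) give $\langle F(z^k),v^k-z^k\rangle\le-\Delta(z^k)+D\omega(\lambda_k)$, and hence
$$\psi(z^{k+1})\le\psi(z^k)-\lambda_k\Delta(z^k)+2D\lambda_k\omega(\lambda_k).\tag9$$
Since $\psi$ is bounded below and $t_k\to\infty$, we obtain $\liminf\Delta(z^k)=0$. This proves (i) and (ii).

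To prove (iii), let $\Gamma_l$ be the gap at the start of level $l$. A completed level has length at least 1, so Theorem 1 gives $\Gamma_{l+1}\le\Gamma_l/e+C\tau_l^\kappa$. Since $e\theta^\kappa>1$, we have $\Gamma_l\le C\tau_l^\kappa$. Using (7) again, we get
$$\Delta(z^k)\le C\tau_{l(k)}^\kappa.$$
For bounded caps, $k\le C/\tau_{l(k)}$, which gives the bound on $\Delta(z^k)$.

For arbitrary caps, put $\varepsilon=\Delta_k^*$ and $\xi_j=\Delta(z^0)\tau_j/\varepsilon$. A cycle of level $j$ that has passed (4) by iteration $k$ has $s\le\ln\xi_j$. Therefore
$$k\le\sum_{j\le l(k)}\frac8{\tau_j}\big(1+2\max\{0,\ln\xi_j\}\big)\le\frac C{\tau_{l(k)}}+\frac C\varepsilon\sum_{j:\,\xi_j\ge1}\frac{\ln\xi_j}{\xi_j}.\tag{10}$$
The last sum is bounded by a constant depending only on $\theta$, because the $\xi_j$ form a geometric progression. As $\varepsilon\le C\tau_{l(k)}^\kappa$, we obtain $k\le C\varepsilon^{-1/\kappa}$.

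Finally, let $F$ be potential as well. By convexity, $\psi(z^k)-\min\psi\le\Delta(z^k)$. So (9) shows that the value $\Psi_l$ of $\psi-\min\psi$ at the start of level $l$ satisfies $\Psi_{l+1}\le\Psi_l/e+C\tau_l^\alpha$. Hence $\Psi_l\le C\tau_l^\alpha$. Summing (9) over the first constant-step phase of level $l$ produces an iterate with gap at most $C\tau_l^\alpha$. Thus $\Delta_k^*\le C\tau_{l(k)}^\alpha$, and (10) gives $k\le C\varepsilon^{-1/\alpha}$. ∎

For Lipschitz costs, the same lemmas also cover the unmodified direction of KLP.

**Proposition 1** *Let $c$ be monotone and Lipschitz, and let each $h_w$ be a continuous strictly decreasing function of $y_w$ alone. Let $\bar u^k$ be found by Algorithm A, with one path $p_w^k$ per pair. Let $\lambda_k\in(0,1)$, $\lambda_k\to0$ and $\sum\lambda_k=\infty$. Then all limit points of $\{u^k\}$ are equilibria.*

**Proof.** Put $F_0(z)=(c(f),0)$ and $J(z)=-\sum_w\int_{\hat\gamma_w}^{y_w}h_w(t)\,dt$. The function $J$ is convex. The function
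$$\tilde\Delta(z)=\max_{v\in Z}\{\langle F_0(z),z-v\rangle+J(z)-J(v)\}$$
is continuous and nonnegative, and it vanishes exactly at the solutions. At $z^k$ the maximum is attained at $v^k$.

Repeat the proof of Lemma 1 for $F_0$, using $J(z^b)-J(\bar v)\le\pi(J(z^a)-J(\bar v))$ and Jensen's inequality. This gives
$$\tilde\Delta(z^b)\le\pi_{ab}\tilde\Delta(z^a)+\max_{a\le k<b}\{\langle F_0(z^b),v^k-v^b\rangle+J(v^k)-J(v^b)\}.$$
By the optimality of $\bar y^k$ at iteration $k$, the expression in braces is at most
$$\sum_w\bar y_w^k\big(g_{p_w^k}(x^b)-\nu_w^b\big)+\sum_w(\nu_w^b-\nu_w^k)(\bar y_w^k-\bar y_w^b).$$

The first sum is at most a constant times the error $E(a,b)$ formed for the polytope of arc flows with unit demands, with $c(f^k)$ in place of both $q^k$ and $F(z^k)$. The proof of Lemma 2 uses only these vectors and the stepsizes, so (6) applies to this error.

Since $h_w$ is strictly decreasing, $\bar y_w$ is a uniformly continuous function of $\nu_w$. On segments of length at most $T$, the second sum is therefore at most $(t_b-t_a)\zeta(T)$, where $\zeta(T)\to0$ as $T\to0$.

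Fix $T>0$. For segments $[i,j)$ of length between $T/2$ and $T$, we obtain
$$\tilde\Delta(z^j)\le\exp(-T/2)\tilde\Delta(z^i)+T\zeta(T)+o(1)\quad\text{as }i\to\infty .$$
Hence $\limsup\tilde\Delta(z^k)\le T\zeta(T)/(1-\exp(-T/2))$. Letting $T\to0$ completes the proof. ∎

## 5. GEOMETRIC CONVERGENCE

In this section $F$ is monotone. For a solution $z^*=(f^*,y^*)$, let $Z^*$ be the face of $Z$ on which $\langle F(z^*),\cdot\rangle$ is minimal. We call $z^*$ *regular* if the following conditions hold.

- (R1) The point $z^*$ lies in the relative interior of $Z^*$.
- (R2) The functions $c$ and $h$ are Lipschitz near $f^*$ and $y^*$.
- (R3) The mapping $F$ is strongly monotone, with a modulus $\mu>0$, on a neighborhood of $z^*$ in $Z^*$.

Condition (R1) is strict complementarity. It holds if, at some corresponding equilibrium, all shortest paths of pairs with positive demand carry flow, and $h_w(y^*)\ne\nu_w$ for each non-fixed demand at a bound. Indeed, that equilibrium then lies in the relative interior of the optimal face of $U$, and linear maps preserve relative interiors.

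A regular solution is unique. Let $z$ be another solution. Then monotonicity gives
$$0\le\langle F(z^*),z-z^*\rangle\le\langle F(z),z-z^*\rangle\le0 .$$
So $z\in Z^*$, and the nondecreasing function $t\mapsto\langle F(z^*+t(z-z^*)),z-z^*\rangle$ vanishes on $[0,1]$. This contradicts (R3).

Suppose that $Z^*$ is not a point. Let $\Pi$ be the orthogonal projector onto its direction space. Let $R>0$ be the radius of a relative ball about $z^*$ contained in $Z^*$, and let $V$ be the gap function of $F$ on $Z^*$. We have $\Pi F(z^*)=0$ and $\langle F(z),z-z^*\rangle\ge0$. For $z\in Z^*$ near $z^*$, it follows that
$$V(z)\ge R\|\Pi F(z)\|\ge R\mu\|z-z^*\|.\tag{11}$$

The next lemma bounds the distance by the current step and the weight $\pi_{0k}$ of the starting point. These two quantities, and the identification of $Z^*$, also appear in (Harks 2026a) for $C^1$ mappings. Here we need stepsizes that repeatedly jump up and then decay geometrically.

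**Lemma 3** *If $z^*$ is regular and $l(k)\to\infty$ in PLWP, then $\|z^k-z^*\|=O(r_k)$, where $r_k=\lambda_k+\pi_{0k}$.*

**Proof.** By Theorem 1 and uniqueness, $z^k\to z^*$ and $q^k\to F(z^*)$. Each vertex $v\notin Z^*$ has $\langle F(z^*),v-z^*\rangle>0$. Therefore $v^k\in Z^*$ for all $k$ from some index $k_0$ on.

Define $\hat z^{k_0}=z^*$ and $\hat z^{k+1}=\hat z^k+\lambda_k(v^k-\hat z^k)$. Then $\hat z^k\in Z^*$ and $\|z^k-\hat z^k\|\le C\pi_{0k}$. If $Z^*$ is a point, the proof is complete. Otherwise $\{\hat z^k\}$ is a process (2) on $Z^*$ with the same vectors $q^k$, and it converges to $z^*$. By (R2), there is $L$ such that
$$\|F(\hat z^b)-q^k\|\le L(t_b-t_k+r_k)$$
for all large $k$ and all $b>k$. Below, errors refer to this process, and $V_k=V(\hat z^k)$.

*Descent on a short segment.* Put $\beta=\mu R^2/8$. Take a segment $[a,b)$ of length $t\le1/4$ with $a$ large. Then $\pi_{ab}(1-\pi_{ab})\ge t/2$. We apply (5) and distinguish two cases.

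- If $\|\hat z^a-\bar v\|\ge R/2$, then $V_b\le V_a-\beta t+E(a,b)$.
- Otherwise (11) gives $\langle F(\hat z^a),\hat z^a-\bar v\rangle\le V_a/2$, so $V_b\le V_a/2+E(a,b)$.

Now let $[i,j)$ have length $T\le1/4$, with $i$ large, and take a partition of total error $\Sigma$. If $V_a\ge2\beta T$ at all left endpoints, then the first estimate holds on every piece. If $V_a<2\beta T$ at one of them, then $V_j\le2\beta T+\Sigma$. Thus
$$V_j\le\max\{V_i-\beta T,\ 2\beta T\}+\Sigma.\tag{12}$$

*Choice of the segment.* Within a cycle, $\lambda_k-\lambda_{k+1}\le\sqrt{\tau_l}\,\lambda_k$. The last step of a cycle is at most $\tau_l/e<\tau_{l+1}$, so the stepsize increases between cycles. Also $\pi_{0k}-\pi_{0,k+1}=\pi_{0k}\lambda_k$. Hence
$$r_k-r_{k+1}\le o(1)\lambda_k .$$

Fix $M\ge4$ so large that the bound (6) for $Z^*$ is at most $\beta T/2$ when $\delta=2T/M$. For large $j$, let $i=i(j)<j$ be the largest index with $T:=t_j-t_i\ge Mr_j$. Then $i(j)\to\infty$. So there is $j_0$ such that, for $j\ge j_0$ and $i\le k\le j$,
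$$r_k\le r_j+\frac T{20M}\le\frac{2T}M.\tag{13}$$
By the maximality of $i$, we have $T<Mr_j+\lambda_i\le Mr_j+T/2$. Hence $T\le2Mr_j$, which tends to zero. After enlarging $j_0$, (6) and (12) give
$$V_j\le\max\{V_i-\beta T/2,\ 5\beta Mr_j\}\qquad(j\ge j_0).$$

*Backward iteration.* Put $X_k=V_k-5\beta Mr_k$. If $j\ge j_0$ and $X_j>0$, then the last inequality and (13) imply
$$X_{i(j)}\ge X_j+\tfrac\beta4\,(t_j-t_{i(j)})>0.$$
Repeat this until the index falls below $j_0$. We obtain $\max_{Z^*}V\ge\beta(t_j-t_{j_0})/4$, which is false for large $j$. So $V_j\le5\beta Mr_j$ for all large $j$, and (11) completes the proof. ∎

**Theorem 3** *Let $F$ be monotone and have a regular solution $z^*$. Then $\|z-z^*\|\le C\Delta(z)$ on $Z$, and test (4) fails only finitely many times in PLWP. Moreover:*

*(i) If all caps are infinite, then $\Delta_k^*\le C\vartheta^k$ for some $\vartheta<1$.*

*(ii) For every positive sequence $\epsilon_k\to0$ there are finite caps, independent of the problem, for which $z^k\to z^*$ and $\Delta_k^*=O(\exp(-\epsilon_kk))$.*

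**Proof.** Let $z'$ be the projection of $z$ onto $Z^*$. Writing $z$ as a convex combination of vertices and using monotonicity, we find
$$\|z-z'\|\le C\langle F(z^*),z-z^*\rangle\le C\Delta(z).$$
This proves the error bound if $Z^*$ is a point. Otherwise we use that $\Delta$ is Lipschitz near $z^*$. For $z$ near $z^*$, (11) gives
$$R\mu\|z'-z^*\|\le V(z')\le\Delta(z')\le\Delta(z)+C\|z-z'\|.$$
So the error bound holds near $z^*$. Uniqueness and compactness extend it to $Z$.

Each failure of (4) increases $l$. Hence we only need to consider the case $l(k)\to\infty$. Let a cycle with parameters $l$ and $s$ end at $z^k$. Then
$$\lambda_{k-1}\le\tau_l\exp(-s/\sqrt{\tau_l}),\qquad\pi_{0,k-1}\le\exp(-l-s).$$
The second bound holds because each earlier level has length at least 1, and the constant-step phase of this cycle has length at least $s$. By Lemma 3 and $\|z^k-z^{k-1}\|\le D\lambda_{k-1}$, we have $\Delta(z^k)\le Cr_{k-1}$. Therefore
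$$\frac{\Delta(z^k)}{\tau_l\exp(-s)}\le C\Big(\exp\big(1-1/\sqrt{\tau_l}\big)+(e\theta)^{-l}\Big)\quad\text{for every }s\ge1 .$$
The right-hand side tends to zero as $l\to\infty$. So (4) holds in all cycles of all sufficiently high levels.

(i) With infinite caps, $l$ increases only when (4) fails. Thus $l(k)$ is bounded, and (8) gives the claim.

(ii) Choose a finite $S_l$ such that $\epsilon_k\le(1-\theta)\tau_{l+1}/16$ for all $k\ge S_l/2$. Then $z^k\to z^*$ by Theorem 2 and uniqueness. For large $l$, level $l$ ends only when $2s>S_l$, so it contains more than $S_l/2$ iterations. Hence $\epsilon_k\le(1-\theta)\tau_{l(k)}/16$ for all large $k$, and (8) applies. ∎

## 6. TEST EXAMPLES

The following examples are analytic and show the role of the modifications and assumptions. Each network has one O/D pair joined by parallel arcs. At each iteration the whole demand is loaded on one shortest path.

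**Example 1 (the demand step).** Take two arcs with $c_a=f_a$, and let $h(y)=21-10y$ on $[1.9,2.1]$. The solution $f^*=(1,1)$, $y^*=2$ is regular, so Theorem 3 applies. We show that with Algorithm A, started at $f=(2,0)$, every choice of stepsizes in $[0,1]$ gives $\|z^k-z^*\|\ge1/(Ck)$ for $k\ge1$. This covers the method of KLP and any linesearch.

Put $\xi=y-2$, $\delta=|f_1-f_2|$ and $\Phi=\xi+\delta^2/150$. Algorithm A returns $\bar y=2+(\delta-\xi)/20$. With $b=1-1.05\lambda$, one step gives
$$\xi^+=b\xi+\lambda\delta/20,\qquad\delta^+=|(1-\lambda)\delta-\lambda\bar y|.$$
Since $\delta\le2.1$ and $1.9\le\bar y\le2.1$, we have $(\delta^+)^2\ge b\delta^2-6.3\lambda\delta+3\lambda^2$. Hence
$$\Phi^+\ge b\Phi+\lambda^2/50 .$$
Suppose that $\Phi>0$.

- If $b\ge0$, then $\Phi^+\ge b^2\Phi+(1-b)^2/100\ge(1/\Phi+100)^{-1}$.
- If $b<0$, then $\lambda>0.95$, $b\ge-0.05$ and $\Phi<0.13$ give $\Phi^+>1/100$.

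Since $\Phi_0>0$, we obtain $1/\Phi_k\le1/\Phi_0+100k$. The claim follows from $\Phi\le C\|z-z^*\|$.

**Example 2 (the caps).** Take fixed demand 2 and three arcs with costs $f_1$, $f_2$ and $f_3+2$. Let $f_3^0>0$. The solution $(1,1,0)$ is regular. The third arc is never shortest, so $f_3^k=\pi_{0k}f_3^0$ for any stepsizes in $(0,1)$.

The solution is not a vertex. Hence convergence of the whole sequence forces $\lambda_k\to0$, and then $f_3^k=\exp(-o(k))$. Thus the geometric rate in Theorem 3(i) and the convergence of all iterates in Theorem 3(ii) cannot hold together.

**Example 3 (continuity).** This is a network version of a counterexample in (Nesterov 2018). Take unit demand and three arcs. Let the cost vector be $(1/2,1/2,1/4)$ at $f=(0,0,1)$. Elsewhere let it be $(1,0,1/4)$ if $f_1\ge f_2$, and $(0,1,1/4)$ otherwise.

These vectors are subgradients of $\max\{f_1,f_2\}+f_3/4$, so the cost is monotone. The point $(0,0,1)$ is an equilibrium. From any other starting point, the third arc is never chosen, and the gap stays at least $1/4$. So continuity cannot be dropped from Theorems 1 and 2.

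## 7. CONCLUSION

We have shown that a partial linearization method without linesearch solves network equilibrium problems with bounded demands and continuous monotone data, whether or not a potential exists. The rate is polynomial for Hölder data. With infinite caps, it is geometric for the best iterates at a regular equilibrium.

The constants depend on the geometry of the flow polytope and may be very large. We have made no numerical tests. We do not know whether Proposition 1 remains true for merely continuous costs, or whether Theorem 1(i) extends to non-polyhedral sets.
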